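# Representing the irrelevant natural extension of choice functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Camp and Miranda obtained the irrelevant natural extension of a coherent choice function on finite spaces. They conjectured that it can be found by extending, one at a time, the sets of desirable gambles that represent the marginal. We extend their theorem to arbitrary possibility spaces and two prescribed marginals, with a representation built from the marginals alone, and we settle the conjecture. When the irrelevant variable has at least two values, the conjecture holds if and only if the marginal is binary. For a strongly Archimedean marginal, it holds up to arbitrarily small payments if and only if the marginal satisfies three geometric conditions, on convex subsets, collinear triples and doubly ruled surfaces. For such a marginal, the same conditions characterise exact representation for every model of the irrelevant variable that excludes zero probabilities. They are also sufficient for representation up to arbitrarily small payments in finite credal networks.

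*Keywords:* Choice functions, sets of desirable gambles, epistemic irrelevance, natural extension, representation, credal networks.

## 1. Introduction

Suppose that a subject describes her beliefs about a variable $Y$ by a choice function, and judges that no information about a second variable $X$ would change them. Her choice function is represented by a family of binary preference relations. May we impose the irrelevance judgement on each of these relations separately, and then combine the results? If so, inference with choice functions reduces to inference with binary models, which is much better understood.

For binary models, that is, sets of desirable gambles, the irrelevant and independent natural extensions were found by de Cooman and Miranda [6]. De Bock and de Cooman [2] extended this work to credal networks, and De Bock [1] to two independent variables on infinite spaces.

Imprecise choice functions were axiomatised by Seidenfeld et al. [8], and in the form used here by De Bock and de Cooman [3, 4]. Van Camp and Miranda [11, Theorem 15] proved that, on finite spaces, their irrelevant natural extension exists, and gave a formula for it. The representation in that theorem starts from the representing family of the joint model itself. In [11, Section 5] they conjectured that it can start from the representing family of the marginal, which would answer our question affirmatively.

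Since then, Van Camp, Blackwell and Konek [10] have obtained the many-to-one independent natural extension. They also showed that neither of epistemic independence and S-independence [5] implies the other. Miranda and Van Camp [7] have studied the combination of marginal and conditional choice models in connection with Jeffrey's rule. Van Camp [9] compares three readings of independence: learning changes nothing, there is an independent representation, and the information is not worth paying for. That such readings can differ is therefore known. Our aim is to determine when the first implies the others.

We strengthen [11, Theorem 15] in three steps.

1. We allow arbitrary spaces and a prescribed marginal for $X$, and represent the extension in terms of the marginals (Theorem 3).
2. We show that, when $X$ has at least two values, the conjectured equality holds for binary marginals and for no others (Theorem 4). The failure may, however, concern only infinitesimal amounts.
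3. For strongly Archimedean marginals, we characterise geometrically when the failure is only of this kind. The same conditions say when it disappears altogether for all marginals of $X$ that exclude zero probabilities (Theorem 5). This is the main result.

Section 2 introduces the models and the tools we use to compare them. Section 3 contains the first two steps, and Section 4 the third, with its consequences for S-irrelevance. Section 5 treats credal networks, and Section 6 concludes. Proofs are in the Appendix.

## 2. Sets of desirable gamble sets & compatible sets of previsions

Let $\Omega$ be a non-empty set, not necessarily finite. We write $\mathcal L(\Omega)$ for the *gambles*, or bounded real functions, on $\Omega$. The non-negative non-zero gambles form $\mathcal L_{>0}$, and the finite sets of gambles form $\mathcal Q(\Omega)$. The indicator of an event $E$ is $\mathbb I_E$. The set of non-trivial non-negative combinations of elements of $B$ is $\operatorname{posi}(B)$.

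### 2.1. Coherence and representation

A set of desirable gambles $D$ is *coherent* if $0\notin D$, $\mathcal L_{>0}\subseteq D$ and $\operatorname{posi}(D)=D$. A choice function is encoded by the collection $K\subseteq\mathcal Q$ of those gamble sets that are judged to contain a desirable gamble.

**Definition 1** ([3]). A set of desirable gamble sets $K$ is *coherent* if:

- $\emptyset\notin K$, and $\{f\}\in K$ for all $f\in\mathcal L_{>0}$;
- if $A\in K$, then $A\setminus\{0\}$ and all finite supersets of $A$ belong to $K$;
- if $A,B\in K$, then $\{\lambda_{f,g}f+\mu_{f,g}g:f\in A,g\in B\}\in K$ for all non-negative non-zero pairs $(\lambda_{f,g},\mu_{f,g})$.

The models $K_D:=\{A\in\mathcal Q:A\cap D\neq\emptyset\}$ are called *binary*. The *vacuous* model is $K_{\mathrm v}:=K_{\mathcal L_{>0}}$. We write $\overline{\mathbf D}(K)$ for the family of coherent $D$ with $K\subseteq K_D$. It is closed under taking coherent supersets.

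**Theorem 1** ([3, Theorems 7 and 10], [4, Theorem 9]). *A set $K$ is coherent if and only if $K=\bigcap_{D\in\mathbf D}K_D$ for a non-empty family $\mathbf D$ of coherent sets of desirable gambles. The largest such family is $\overline{\mathbf D}(K)$. If an assessment $\mathcal A\subseteq\mathcal Q$ is included in some coherent $K$, then the smallest such $K$, its natural extension, is*
$$\operatorname{cl}(\mathcal A)=\operatorname{Rs}(\operatorname{Posi}(\mathcal L^{\mathrm s}_{>0}\cup\mathcal A)).$$

Here $\mathcal L^{\mathrm s}_{>0}$ consists of the singletons from $\mathcal L_{>0}$. The operator $\operatorname{Posi}$ forms combinations as in the last item of Definition 1, from any finite number of gamble sets. The operator $\operatorname{Rs}$ removes non-positive gambles and takes finite supersets. We shall only need the following consequence of the theorem:
$$\overline{\mathbf D}(\operatorname{cl}(\mathcal A))=\{D\text{ coherent}:D\cap A\ne\emptyset\text{ for all }A\in\mathcal A\}.\tag{1}$$

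### 2.2. Prices and compatibility

Let $\mathcal V(\Omega)$ be the cone of positive linear functionals on $\mathcal L(\Omega)$, with the topology of point-wise convergence. Its elements are the non-negative multiples of the *linear previsions*, which are those $P\in\mathcal V$ with $P(1)=1$. We write $P(E)$ for $P(\mathbb I_E)$, and identify a mass function with its expectation operator.

For coherent $D$, let $\mathcal M(D)$ be the convex set of linear previsions that are non-negative on $D$. By the lower envelope theorem [12, Section 3.3.3], it is non-empty and
$$\underline P_D(f):=\sup\{\alpha:f-\alpha\in D\}=\min_{P\in\mathcal M(D)}P(f).\tag{2}$$
In particular, $f\in D$ whenever $P(f)>0$ for all $P\in\mathcal M(D)$.

For $S\subseteq\mathcal V$, let $S^+:=\{f:u(f)\ge0\text{ for all }u\in S\}$. If $S$ has a non-zero element, then
$$\operatorname{str}(S):=\mathcal L_{>0}\cup\Big\{f:\inf_{u\in S\setminus\{0\}}u(f)/u(1)>0\Big\}$$
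is a coherent subset of $S^+$.

**Definition 2** (Compatibility). Let $K$ be coherent. A set $S\subseteq\mathcal V$ is *$K$-compatible* if $D\subseteq S^+$ for some $D\in\overline{\mathbf D}(K)$. We put
$$\mathcal M(K):=\bigcup_{D\in\overline{\mathbf D}(K)}\mathcal M(D),\qquad \widehat{\mathcal M}(K):=\{\lambda P:\lambda\ge0,\ P\in\mathcal M(K)\}.$$

Subsets of a compatible set are compatible, and so is the convex cone that it generates. The set $\mathcal M(K)$ need not be convex.

**Definition 3** (Prices). The *price* of a non-empty gamble set $A$ is $\pi_K(A):=\sup\{\alpha:A-\alpha\in K\}$. We write $K\approx K'$ if $\pi_K=\pi_{K'}$. A coherent $K$ is *strongly Archimedean* if, for every $A\in K$ that misses $\mathcal L_{>0}$, there is an $\varepsilon>0$ with $A-\varepsilon\in K$.

For coherent models, $K\approx K'$ means that they agree up to arbitrarily small payments: if $A$ belongs to one of them, then $A+\varepsilon$ belongs to the other for every $\varepsilon>0$. Strong Archimedeanity is the axiom of [5, Definition 5], adapted to our convention that all of $\mathcal L_{>0}$ is desirable.

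**Proposition 2.** *Let $K$ and $K'$ be coherent.*

(i) *A set $S$ is $K$-compatible if and only if every $A\in K$ meets $S^+$. Hence $S$ is $K$-compatible as soon as its finite subsets are, and $\widehat{\mathcal M}(K)$ is closed.*

(ii) *$K\approx K'$ if and only if they have the same compatible sets.*

(iii) *If $K$ is strongly Archimedean, and $S$ is $K$-compatible and has a non-zero element, then $\operatorname{str}(S)\in\overline{\mathbf D}(K)$.*

(iv) *Let $\Omega$ be finite. Let $\mathcal C$ be a non-empty family of non-empty closed convex sets of mass functions, closed in the Hausdorff metric. Then $K_{\mathcal C}:=\bigcap_{C\in\mathcal C}K_{\operatorname{str}(C)}$ is strongly Archimedean. A set of mass functions is $K_{\mathcal C}$-compatible if and only if it lies in a member of $\mathcal C$.*

When $\mathcal C$ consists of the singletons from a closed set $M$, the model $K_{\mathcal C}$ expresses *E-admissibility* with respect to $M$.

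**Example 1** (running example). Let $Y\in\{\mathrm H,\mathrm T\}$ be the outcome of a coin flip. Let $K^{(2)}$ be the E-admissibility model for $\{\delta_{\mathrm H},\delta_{\mathrm T}\}$. This is the coin with two identical sides studied in [11]. Let $K^{(3)}$ be the model obtained by allowing the fair coin as a third possibility. Both models are strongly Archimedean and neither is binary, but they will behave quite differently. ♦

## 3. Irrelevant natural extension on arbitrary spaces

Let $X$ and $Y$ be logically independent variables with values in non-empty sets $\mathcal X$ and $\mathcal Y$. We identify gambles on either space with their cylindrical extensions to $\mathcal X\times\mathcal Y$. Unless stated otherwise, $E$ ranges over the non-empty subsets of $\mathcal X$. For models on the product we put
$$\operatorname{marg}_I D:=D\cap\mathcal L(\mathcal X),\qquad D\rfloor E:=\{f\in\mathcal L(\mathcal Y):\mathbb I_Ef\in D\},$$
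$$\operatorname{marg}_I K:=K\cap\mathcal Q(\mathcal X),\qquad K\rfloor E:=\{A\in\mathcal Q(\mathcal Y):\mathbb I_EA\in K\}.$$
Thus $\rfloor E$ denotes conditioning, in the sense of [11], followed by marginalisation to $Y$. All four operations preserve coherence.

**Definition 4.** Let $K_I$ and $K_O$ be coherent models on $\mathcal X$ and $\mathcal Y$. An *irrelevant product* of them is a coherent $K$ with $\operatorname{marg}_IK=K_I$ and $K\rfloor E=K_O$ for all $E$. The smallest one is their *irrelevant natural extension* $K_I\ltimes K_O$.

Given a coherent $D_I$ on $\mathcal X$ and a family $D_\bullet=(D_E)_E$ of coherent sets on $\mathcal Y$, let
$$D_I\ltimes D_\bullet:=\operatorname{posi}\Big(\mathcal L_{>0}\cup D_I\cup\bigcup_E\mathbb I_ED_E\Big).$$
If all $D_E$ equal $D_O$, we write $D_I\ltimes D_O$. Imposing irrelevance on each representing pair separately gives
$$K_I\boxtimes K_O:=\bigcap\big\{K_{D_I\ltimes D_O}:D_I\in\overline{\mathbf D}(K_I),\ D_O\in\overline{\mathbf D}(K_O)\big\}.$$

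**Theorem 3.** *Let $K_I$ and $K_O$ be coherent models on arbitrary spaces.*

(i) *Their irrelevant natural extension exists, and*
$$K_I\ltimes K_O=\operatorname{cl}\big(K_I\cup\{\mathbb I_EA:A\in K_O,\ \emptyset\ne E\subseteq\mathcal X\}\big).$$

(ii) *It has the representation*
$$K_I\ltimes K_O=\bigcap\big\{K_{D_I\ltimes D_\bullet}:D_I\in\overline{\mathbf D}(K_I),\ \text{all }D_E\in\overline{\mathbf D}(K_O),\ 0\notin D_I\ltimes D_\bullet\big\}.$$

(iii) *$K_I\boxtimes K_O$ is also an irrelevant product. It is the natural extension of $K_I$ together with all sets $\{\mathbb I_{E_f}f:f\in A\}$, where $A\in K_O$ and the non-empty event $E_f$ may depend on $f$.*

(iv) *Both models are represented only by sets $D$ with $\operatorname{marg}_ID\in\overline{\mathbf D}(K_I)$. For any such coherent $D$,*
$$D\in\overline{\mathbf D}(K_I\ltimes K_O)\iff D\rfloor E\in\overline{\mathbf D}(K_O)\text{ for all }E,$$
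$$D\in\overline{\mathbf D}(K_I\boxtimes K_O)\iff \bigcap_ED\rfloor E\in\overline{\mathbf D}(K_O).$$

For finite spaces and $K_I=K_{\mathrm v}$, part (i) is the formula of [11, Theorem 15], and the conjecture in [11, Section 5] reads
$$K_{\mathrm v}\ltimes K_O=K_{\mathrm v}\boxtimes K_O.\tag{3}$$

*Remark 1.* In [11] there may be further variables, which are added by weak extension. The weak extension of $K$ marginalises to $K$, and is represented by the sets $\operatorname{posi}(\mathcal L_{>0}\cup D)$ with $D\in\overline{\mathbf D}(K)$ [11, Propositions 11 and 12]. By Theorem 3, the two sides of the conjecture are therefore the weak extensions of the two sides of (3). A set of previsions is compatible with a weak extension exactly when its set of marginals is compatible with the original model. So the further variables affect neither $=$ nor $\approx$, and we omit them. ♦

We call a coherent $K_I$ *positive* if $P(E)>0$ for all $P\in\mathcal M(K_I)$ and all non-empty $E$. The vacuous model is not positive when $|\mathcal X|\ge2$.

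**Theorem 4.** *Let $K_I$ and $K_O$ be coherent, and suppose that $K_I$ is not positive. Then $K_I\ltimes K_O=K_I\boxtimes K_O$ if and only if $K_O$ is binary. In particular, for $|\mathcal X|\geq2$, Equation (3) holds if and only if $K_O$ is binary.*

*Running example.* Let $\mathcal X=\{1,2\}$. By Theorem 4, Equation (3) fails for both coins. For $K^{(3)}$ it fails by a wide margin. List the values of a gamble in the order $(1,\mathrm H),(1,\mathrm T),(2,\mathrm H),(2,\mathrm T)$, and take
$$A=\{(1,1,5,-3),\ (-3,5,1,1)\}.$$
Under each of the three mass functions, one of these gambles has expectation at least $1$ for both values of $X$. So $A$ has price at least $1$ in $K_{\mathrm v}\boxtimes K^{(3)}$.

Now let $Q$ be uniform on $\{(1,\mathrm H),(2,\mathrm T)\}$. Its conditionals given $\{1\}$, $\{2\}$ and $\{1,2\}$ are the three permitted mass functions. By Lemma 14 below, $\{Q\}$ is compatible with $K_{\mathrm v}\ltimes K^{(3)}$. Both gambles have $Q$-expectation $-1$, so in that model the price of $A$ is at most $-1$. We shall see that no gap in prices is possible for $K^{(2)}$. ♦

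## 4. A geometric characterisation

### 4.1. Rigid choice models

**Definition 5** (Rigidity). A coherent $K$ is *rigid* if it satisfies the following conditions.

G$_1$. Every convex subset of $\mathcal M(K)$ is $K$-compatible.

G$_2$. If three distinct points of $\mathcal M(K)$ are collinear, then $\mathcal M(K)$ includes their convex hull.

G$_3$. Let $w_{11},w_{12},w_{21},w_{22}\in\mathcal V$ be linearly independent. If $\sum_{i,j}a_ib_jw_{ij}\in\widehat{\mathcal M}(K)$ for all $a,b\in\mathbb R^2_{\ge0}$, then $\sum_{i,j}c_{ij}w_{ij}\in\widehat{\mathcal M}(K)$ for all $c\in\mathbb R_{\ge0}^{2\times2}$.

After normalisation, the points $\sum a_ib_jw_{ij}$ form a doubly ruled surface in a tetrahedron. It is a projective copy of the surface of independent $2\times2$ tables. Condition G$_3$ says that $\mathcal M(K)$ cannot include such a surface without including its tetrahedron.

**Theorem 5.** *Let $K_O$ be a coherent model on an arbitrary space $\mathcal Y$. If $K_O$ is strongly Archimedean, then the following statements are equivalent:*

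(i) *$K_O$ is rigid;*

(ii) *$K_I\ltimes K_O\approx K_I\boxtimes K_O$ for every space $\mathcal X$ and every coherent $K_I$;*

(iii) *$K_{\mathrm v}\ltimes K_O\approx K_{\mathrm v}\boxtimes K_O$ for some space $\mathcal X$ with at least two elements;*

(iv) *$K_I\ltimes K_O=K_I\boxtimes K_O$ for every space $\mathcal X$ and every positive $K_I$;*

(v) *$K_I\ltimes K_O=K_I\boxtimes K_O$ for every positive binary $K_I$ on a two-element space.*

*The implication from (i) to (ii) holds for every coherent $K_O$.*

**Example 2.** Binary models are rigid. Proposition 2(iv) provides many non-binary rigid models on finite spaces.

(a) E-admissibility with respect to a closed set $M$ is rigid if and only if $M$ contains no three collinear points. Indeed, if there is no such triple, then $M$ includes no segment and the three conditions hold trivially. If there is one, then G$_2$ and G$_1$ would make a segment compatible, which it is not.

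In particular, any closed set of distributions $p\times p$ for two independent and identically distributed draws gives a rigid model. To see this, suppose that $r\times r=\lambda\,p\times p+(1-\lambda)\,q\times q$ with $0<\lambda<1$. Then $r=\lambda p+(1-\lambda)q$ and $r^2=\lambda p^2+(1-\lambda)q^2$ point-wise, so $p=q$.

(b) Let $\mathcal C$ be a family of faces of the probability simplex. This expresses that one of several events is certain, without saying which. Membership of $\widehat{\mathcal M}(K_{\mathcal C})$ depends only on the support, and is preserved when the support shrinks. In each of G$_1$–G$_3$, one of the given points has a support that includes all the others. So $K_{\mathcal C}$ is rigid. ♦

**Example 3.** None of the three conditions can be dropped. E-admissibility with respect to a segment violates only G$_1$. The model $K^{(3)}$ violates only G$_2$.

Finally, let $M$ be the set of product mass functions on $\{1,2\}^2$, and let $\mathcal C$ consist of its non-empty closed convex subsets. Then $K_{\mathcal C}$ satisfies G$_1$. It satisfies G$_2$ because a $2\times2$ determinant that vanishes at three points of a line vanishes on the whole line. It violates G$_3$ with $w_{ij}=\delta_{(i,j)}$. ♦

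Models that are elicited from finitely many choices are usually not strongly Archimedean. For them, rigidity is again necessary, and it leaves only the binary case.

**Proposition 6.** *Let $\mathcal Y$ be finite, let $|\mathcal X|\ge2$, and let $K_O$ be the natural extension of a finite assessment. Then $K_{\mathrm v}\ltimes K_O\approx K_{\mathrm v}\boxtimes K_O$ if and only if $K_O$ is binary.*

### 4.2. Consequences

For rigid marginals, prices in the irrelevant natural extension can be read off directly from the marginal.

**Corollary 7.** *Let $\mathcal X$ be finite and let $K_O$ be rigid. Then, for every non-empty gamble set $A$,*
$$\pi_{K_{\mathrm v}\ltimes K_O}(A)=\min_{(x_h)\in\mathcal X^A}\pi_{K_O}\big(\{h(x_h,\cdot):h\in A\}\big).\tag{4}$$
*Conversely, if $|\mathcal X|\ge2$ and a strongly Archimedean $K_O$ satisfies (4) for all such $A$, then it is rigid.*

*Running example.* The model $K^{(2)}$ is rigid by Example 2(a). For finite $\mathcal X$, the price of $A$ in its irrelevant natural extension is therefore
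$$\min_{y\in\{\mathrm H,\mathrm T\}}\max_{h\in A}\min_{x\in\mathcal X}h(x,y).$$
The three collinear points of $\mathcal M(K^{(3)})$ account for the gap found earlier. ♦

We turn to Seidenfeld's requirement, studied by De Bock and de Cooman [5], that one should not pay to observe $X$ before choosing between gambles on $Y$. We say that $K$ satisfies *S-irrelevance* if
$$\Big\{f_j-\sum_{k=1}^n\mathbb I_{E_k}f_k+\varepsilon:j=1,\dots,n\Big\}\in K$$
for all finite partitions $E_1,\dots,E_n$ of $\mathcal X$, all $f_1,\dots,f_n\in\mathcal L(\mathcal Y)$ and all $\varepsilon>0$.

**Proposition 8.** *Let $K_O$ be strongly Archimedean and let $|\mathcal X|\ge2$. The following statements are equivalent:*

(i) *every coherent $K$ with $K\rfloor E=K_O$ for all $E$ satisfies S-irrelevance;*

(ii) *$\mathcal M(K_O)$ contains no three collinear points.*

## 5. Credal networks

Consider variables $X_1,\dots,X_n$ with finite possibility spaces, and a directed acyclic graph on $\{1,\dots,n\}$ in which parents precede their children. Let $\mathrm{pa}(s)$ be the set of parents of $s$, and $\mathrm{nd}(s)$ its set of non-parent non-descendants. We regard $\mathcal X_\emptyset$ as a singleton.

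A coherent local model $K_{s|z}$ on $\mathcal X_s$ is given for each $s$ and each $z\in\mathcal X_{\mathrm{pa}(s)}$. We require of a joint model $K$ that
$$\mathbb I_{\{z\}\times E}A\in K\iff A\in K_{s|z}\tag{5}$$
for all $s$ and $z$, all non-empty $E\subseteq\mathcal X_{\mathrm{nd}(s)}$ and all $A\in\mathcal Q(\mathcal X_s)$.

A *selection* $\sigma$ picks one $D_{s|z}\in\overline{\mathbf D}(K_{s|z})$ for each $(s,z)$. It determines the binary network of [2],
$$D^\sigma:=\operatorname{posi}\Big(\mathcal L_{>0}\cup\bigcup_{s,z,E}\mathbb I_{\{z\}\times E}D_{s|z}\Big).$$

**Theorem 9.** *There is a smallest coherent $K^{\mathrm{net}}$ satisfying (5), namely the natural extension of the sets $\mathbb I_{\{z\}\times E}A$ with $A\in K_{s|z}$. If all local models are rigid, then*
$$K^{\mathrm{net}}\approx\bigcap_\sigma K_{D^\sigma}.$$
*If they are moreover strongly Archimedean and positive, then the two sides are equal.*

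In the case of equality, $K^{\mathrm{net}}$ inherits every irrelevance statement that holds in all the binary networks $D^\sigma$. For a graph without arcs, $K^{\mathrm{net}}$ is the many-to-one independent natural extension studied in [10], and the $D^\sigma$ are the independent natural extensions of [6].

## 6. Discussion and conclusions

An irrelevance assessment requires the conditional models to stay within the representing family of the marginal. It does not require them to be the same member of that family for every conditioning event. Theorem 3 shows that this is the whole difference between the irrelevant natural extension and the conjectured formula. When events of probability zero are allowed, this freedom matters for every non-binary marginal. For strongly Archimedean marginals, it can affect prices precisely when one of G$_1$–G$_3$ fails.

Two questions remain open. First, we have proved that rigidity is sufficient for equality of prices for all coherent marginals, but necessary only for strongly Archimedean marginals and for finitely assessed marginals on finite spaces. A criterion for the remaining ones would presumably involve lexicographic probabilities. Second, Theorem 9 gives only a sufficient condition. In a particular network, the assessments at other nodes may compensate for a local model that is not rigid.

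## Appendix A. Proofs

*Proof of Proposition 2.* (i) If $D\in\overline{\mathbf D}(K)$ and $D\subseteq S^+$, then every $A\in K$ meets $S^+$.

Conversely, suppose that $S$ is not compatible. The family $\overline{\mathbf D}(K)$ is closed in the compact space $\{0,1\}^{\mathcal L}$, because each of its defining conditions involves only finitely many gambles. It is covered by the open sets $\{D:f\in D\}$ with $f\notin S^+$. A finite subcover gives a gamble set $A$ that misses $S^+$ and meets every $D\in\overline{\mathbf D}(K)$. By Theorem 1, $A\in K$.

For each $f$ in this $A$, choose $u_f\in S$ with $u_f(f)<0$. These functionals form a finite subset of $S$ that is not compatible. Finally,
$$\widehat{\mathcal M}(K)=\bigcap_{A\in K}\bigcup_{f\in A}\{u\in\mathcal V:u(f)\geq0\}$$
is closed.

(ii) Whenever $K=\bigcap_{D\in\mathbf D}K_D$ with all $D$ coherent, the definitions give
$$\pi_K(A)=\inf_{D\in\mathbf D}\max_{f\in A}\underline P_D(f).\tag{6}$$
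Taking $\mathbf D=\overline{\mathbf D}(K)$ and using (2), we obtain
$$\pi_K(A)=\inf_S\max_{f\in A}\inf_{P\in S}P(f),$$
where $S$ ranges over the non-empty compatible sets of linear previsions. So the compatible sets determine the prices.

Conversely, suppose that a set $S$ of linear previsions is compatible with $K'$ but not with $K$. By (i), some $A\in K$ misses $S^+$. Then $\pi_K(A)\ge0>\pi_{K'}(A)$.

(iii) Suppose that $A\in K$ misses $\mathcal L_{>0}$. Then $A-\varepsilon\in K$ for some $\varepsilon>0$. By (i), $f-\varepsilon\in S^+$ for some $f\in A$, so $f\in\operatorname{str}(S)$. Hence every $A\in K$ meets $\operatorname{str}(S)$.

(iv) The family $\mathcal C$ is compact, and $C\mapsto\min_{P\in C}P(f)$ is continuous. If $A\in K_{\mathcal C}$ misses $\mathcal L_{>0}$, then $\max_{f\in A}\min_{P\in C}P(f)$ is positive on $\mathcal C$, and hence bounded away from zero. This proves strong Archimedeanity.

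Subsets of $C\in\mathcal C$ are compatible because $\operatorname{str}(C)\subseteq C^+$. If $S$ lies in no $C\in\mathcal C$, then separation gives gambles $f_C\notin S^+$ with $\min_{P\in C}P(f_C)>0$. By compactness, finitely many of them form a member of $K_{\mathcal C}$. So $S$ is not compatible. □

Proving coherence by means of product mass functions is the method of [6] and [2]. We use a version with finite supports. For $D_1=D_2$, Lemma 11 also follows from the existence of the independent natural extension in [1].

**Lemma 10.** *Let $D$ be coherent on $\Omega$, let $F\subseteq D$ and $Z\subseteq\Omega$ be finite, and let $g\notin D\cup\{0\}$ be a gamble, for instance $g=-1$. There is a finitely supported mass function $p$, positive on $Z$, such that $p(g)<0$ and $p(f)>0$ for all $f\in F$.*

*Proof.* List the elements of $F$, followed by $-g$, as $f_1,\dots,f_k$. Suppose that the convex hull of the vectors $(f_1(\omega),\dots,f_k(\omega))$ misses the open positive orthant. Separation in $\mathbb R^k$ gives a non-trivial non-negative combination $f-\mu g\le0$, where $f$ collects the terms from $F$. If $\mu=0$, then $f\in D$ and $f\le0$, contradicting coherence. If $\mu>0$, then $\mu g\ge f\in D\cup\{0\}$, so $g\in D\cup\{0\}$, again a contradiction.

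Hence some finitely supported $p$ satisfies all the strict inequalities. They survive when we move a little mass to the points of $Z$. □

**Lemma 11.** *Let $D_I$ be coherent on $\mathcal X$, let $P\in\mathcal M(D_I)$, and let $D_1,D_2$ be coherent on $\mathcal Y$. Put $D_E:=D_1$ if $P(E)>0$, and $D_E:=D_2$ otherwise. Then $D:=D_I\ltimes D_\bullet$ is coherent, and $D\rfloor E=D_E$ for all $E$. If $D_1=D_2$, then also $\operatorname{marg}_ID=D_I$.*

*Proof.* Fix a non-empty event $E_0$. Write a given $h\in D$ as a positive combination of finitely many generators. Let $\mathcal E$ consist of $E_0$ and the events in these generators. Let $N$ be the union of the $P$-null members of $\mathcal E$, so $P(N)=0$.

By Lemma 10, choose finitely supported mass functions $p$ on $\mathcal X$ and $q_1,q_2$ on $\mathcal Y$ such that:

- $p$, $q_1$ and $q_2$ give positive expectation to the occurring members of $D_I$, $D_1$ and $D_2$, respectively;
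- $p(E)>0$ for all $E\in\mathcal E$;
- each occurring generator from $\mathcal L_{>0}$ is positive at some $(x,y)$ with $p(x)q_1(y)q_2(y)>0$.

For $t\in(0,1]$, put $R_t:=(1-t)P+tp$, and define a linear prevision on the product by
$$Q_t(k):=R_t\big(\mathbb I_{N^c}\,q_1k+\mathbb I_N\,q_2k\big),\qquad (q_ik)(x):=\sum_yq_i(y)k(x,y).$$
It is positive on the occurring generators from $\mathcal L_{>0}$ and from $D_I$. For $E\in\mathcal E$ and $f\in\mathcal L(\mathcal Y)$, we have
$$Q_t(\mathbb I_Ef)=t\,p(E)q_2(f)\ \text{ if }P(E)=0,\qquad \lim_{t\to0}Q_t(\mathbb I_Ef)=P(E)q_1(f)\ \text{ if }P(E)>0.$$
So $Q_t(h)>0$ for all small $t$. Hence $h\neq0$, and $D$ is coherent.

Suppose that $h=\mathbb I_{E_0}g$ with $g\in\mathcal L(\mathcal Y)\setminus D_{E_0}$. Then $g\ne0$, and Lemma 10 lets us also require $q_i(g)<0$ for the index $i$ that corresponds to $E_0$. The last display then gives $Q_t(h)<0$ for all small $t$, a contradiction. So $D\rfloor E_0\subseteq D_{E_0}$, and the reverse inclusion holds by definition.

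If $D_1=D_2$, take $q_1=q_2$ and $t=1$. Then $Q_1=p\times q_1$ is positive on all occurring generators. If $h\in\mathcal L(\mathcal X)\setminus D_I$, we may also require $p(h)<0$, which contradicts $Q_1(h)>0$. □

*Proof of Theorem 3.* By Lemma 11, each $D_I\ltimes D_O$ is coherent, with marginal $D_I$ and with all conditionals equal to $D_O$. Taking intersections and using Theorem 1, we find that $K_I\boxtimes K_O$ is an irrelevant product.

Let $\mathcal A$ be the assessment in (i). Every irrelevant product includes $\mathcal A$, and therefore $\operatorname{cl}(\mathcal A)$. The inclusions $\mathcal A\subseteq\operatorname{cl}(\mathcal A)\subseteq K_I\boxtimes K_O$ show that $\operatorname{cl}(\mathcal A)$ is itself an irrelevant product. This proves (i). Equation (1) then gives the part of (iv) that concerns $\ltimes$.

Each set $D_I\ltimes D_\bullet$ in (ii) is coherent and meets every member of $\mathcal A$. Conversely, each $D\in\overline{\mathbf D}(K_I\ltimes K_O)$ includes such a set, with $D_I=\operatorname{marg}_ID$ and $D_E=D\rfloor E$. This proves (ii).

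For a given $A$, a set $D$ meets all the sets $\{\mathbb I_{E_f}f:f\in A\}$ if and only if $A$ meets $\bigcap_ED\rfloor E$. Sufficiency is clear. For necessity, if $A$ misses this intersection, choose each $E_f$ such that $\mathbb I_{E_f}f\notin D$.

So a coherent $D$ meets every member of the assessment in (iii) exactly when $\operatorname{marg}_ID\in\overline{\mathbf D}(K_I)$ and $\bigcap_ED\rfloor E\in\overline{\mathbf D}(K_O)$. These $D$ are precisely the coherent supersets of the sets $D_I\ltimes D_O$ that define $K_I\boxtimes K_O$. With (1), this proves (iii) and the rest of (iv). □

*Proof of Theorem 4.* If $K_O=K_{D_O}$, then $\overline{\mathbf D}(K_O)$ consists of the coherent supersets of $D_O$. The two conditions in Theorem 3(iv) are then equivalent.

Conversely, assume that the two models are equal. Choose $D_I\in\overline{\mathbf D}(K_I)$ and $P\in\mathcal M(D_I)$ such that some non-empty event is $P$-null. Take any $D_1,D_2\in\overline{\mathbf D}(K_O)$. The set $D$ of Lemma 11 belongs to $\overline{\mathbf D}(K_I\ltimes K_O)$, and $\bigcap_ED\rfloor E=D_1\cap D_2$. By Theorem 3(iv), $D_1\cap D_2\in\overline{\mathbf D}(K_O)$.

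So $\overline{\mathbf D}(K_O)$ is closed under finite intersections. Let $D_*$ be the intersection of all its members. If some $A\in K_O$ missed $D_*$, then, being finite, it would miss a finite intersection of members, which is impossible. Hence $D_*$ is the smallest member of $\overline{\mathbf D}(K_O)$, and $K_O=K_{D_*}$. □

We now prepare for Theorem 5. In terms of the cone $\widehat{\mathcal M}=\widehat{\mathcal M}(K)$, condition G$_2$ gives
$$u,\ v,\ u+v\in\widehat{\mathcal M}\ \Longrightarrow\ \alpha u+\beta v\in\widehat{\mathcal M}\quad\text{for all }\alpha,\beta\ge0.\tag{7}$$
Indeed, this is trivial when $u$ and $v$ are linearly dependent. Otherwise the three functionals normalise to distinct collinear points. We write $a\otimes b$ for the matrix $(a_ib_j)$, and call it a *product matrix* when $a,b\geq0$.

**Lemma 12.** *If $K$ is rigid, then G$_3$ also holds for linearly dependent $w_{ij}\in\mathcal V$.*

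*Proof.* Put $\Phi(c):=\sum c_{ij}w_{ij}$ and $W:=\{c\in\mathbb R^{2\times2}_{\ge0}:\Phi(c)\in\widehat{\mathcal M}\}$. Then $W$ is a cone, closed by Proposition 2(i), and it inherits property (7). By the hypothesis of G$_3$, it contains all product matrices.

We first show that $W$ has an interior point. Choose $k\neq0$ with $\Phi(k)=0$. We have
$$\det(a\otimes b+\tau k)=\tau\,(a_2b_2k_{11}+a_1b_1k_{22}-a_2b_1k_{12}-a_1b_2k_{21})+\tau^2\det k.$$
The coefficient of $\tau$ is a non-zero bilinear form, so it is non-zero for some $a,b$ with strictly positive entries. For a small $\tau>0$, the matrices $a\otimes b\pm\tau k$ therefore have strictly positive entries and determinants of opposite signs.

The same is true of $c\pm\tau k$ for all $c$ near $a\otimes b$. For such $c$, some $c+\tau'k$ with $|\tau'|<\tau$ has strictly positive entries and determinant zero, and is thus a product matrix. Since $\Phi(c)=\Phi(c+\tau'k)$, we get $c\in W$.

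Now let $c$ be any interior point of $W$, and let $d\in W$. Then $c+\varepsilon d\in W$ for small $\varepsilon>0$, so $c+d\in W$ by (7). Thus $\operatorname{int}W+d$ is an open subset of $W$, and lies in $\operatorname{int}W$. Applying this twice gives $\varepsilon c+d+d'\in W$ for all $d,d'\in W$ and $\varepsilon>0$. Since $W$ is closed, $d+d'\in W$. Every non-negative matrix is a sum of product matrices, so $W$ contains them all. □

For $Q\in\mathcal V(\mathcal X\times\mathcal Y)$, define $Q_E\in\mathcal V(\mathcal Y)$ by $Q_E(f):=Q(\mathbb I_Ef)$. For a set $S$ of such functionals, put $S_E:=\{Q_E:Q\in S\}$.

**Lemma 13.** *Let $K_O$ be rigid and let $S\subseteq\mathcal V(\mathcal X\times\mathcal Y)$ be convex. If $S_E\subseteq\widehat{\mathcal M}(K_O)$ for all $E$, then $\bigcup_ES_E$ is $K_O$-compatible.*

*Proof.* By Proposition 2(i), it suffices to consider finitely many $Q^1,\dots,Q^m\in S$, and events that are unions of cells of a finite partition $E_1,\dots,E_n$. Put
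$$\Phi(c):=\sum_{i,j}c_{ij}Q^i_{E_j},\qquad W:=\{c\in\mathbb R^{m\times n}_{\ge0}:\Phi(c)\in\widehat{\mathcal M}(K_O)\}.$$
We show that $W=\mathbb R_{\geq0}^{m\times n}$. This suffices, because $\Phi(W)$ is then a convex cone in $\widehat{\mathcal M}(K_O)$. It is compatible by G$_1$, and it contains all the functionals under consideration.

*Step 1: product matrices belong to $W$.* Fix $a\ge0$. Since $S$ is convex, $\sum_ia_iQ^i$ is a non-negative multiple of an element of $S$. So $a\otimes b\in W$ for all $b\in\{0,1\}^n$.

We free the coordinates of $b$ one at a time. Suppose that $a\otimes b\in W$ whenever $b_1,\dots,b_{k-1}\ge0$ and $b_k,\dots,b_n\in\{0,1\}$. Take such a $b$ with $b_k=0$, and let $e_k$ be the $k$th unit vector. Then $a\otimes b$, $a\otimes e_k$ and their sum all belong to $W$. By (7), $a\otimes(b+te_k)\in W$ for every $t\ge0$. This completes the induction on $k$.

*Step 2: sums of $r$ product matrices belong to $W$.* The case $r=1$ is Step 1. For $r\ge2$, write
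$$c=a^1\otimes b^1+a^2\otimes b^2+d,$$
where $d$ is a sum of $r-2$ product matrices. Put $w_{ij}:=\Phi(a^i\otimes b^j+d/2)$ for $i,j\in\{1,2\}$. For $\alpha,\beta\in\mathbb R^2_{\ge0}$,
$$\sum_{i,j}\alpha_i\beta_jw_{ij}=\Phi\Big((\alpha_1a^1+\alpha_2a^2)\otimes(\beta_1b^1+\beta_2b^2)+\tfrac12(\alpha_1+\alpha_2)(\beta_1+\beta_2)\,d\Big).$$
The argument of $\Phi$ is a sum of $r-1$ product matrices. By induction, this functional belongs to $\widehat{\mathcal M}(K_O)$. By G$_3$ and Lemma 12, so does $w_{11}+w_{22}=\Phi(c)$. □

**Lemma 14.** *Let $K_I$ and $K_O$ be coherent, and let $S\subseteq\mathcal V(\mathcal X\times\mathcal Y)$.*

(i) *If $S$ is $(K_I\boxtimes K_O)$-compatible, then $\bigcup_ES_E$ is $K_O$-compatible.*

(ii) *Suppose that $K_O$ is strongly Archimedean, that every $S_E$ is $K_O$-compatible, and that the set of $\mathcal X$-marginals of $S$ is $K_I$-compatible. Then $S$ is $(K_I\ltimes K_O)$-compatible.*

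*Proof.* (i) Take $D\in\overline{\mathbf D}(K_I\boxtimes K_O)$ with $D\subseteq S^+$. Every element of $\bigcup_ES_E$ is non-negative on $\bigcap_ED\rfloor E$, which belongs to $\overline{\mathbf D}(K_O)$ by Theorem 3(iv).

(ii) Take $D_I\in\overline{\mathbf D}(K_I)$ with $D_I\subseteq S^+$, and fix any $D_0\in\overline{\mathbf D}(K_O)$. Put $D_E:=\operatorname{str}(S_E)$ if $S_E$ has a non-zero element, and $D_E:=D_0$ otherwise. By Proposition 2(iii), all $D_E$ belong to $\overline{\mathbf D}(K_O)$. Moreover, $D_I\ltimes D_\bullet\subseteq S^+$. By Theorem 3(ii), it remains to show that $0\notin D_I\ltimes D_\bullet$.

Suppose that $0$ is a combination of generators with strictly positive coefficients. Count any generator $\mathbb I_Ef$ with $f\in\mathcal L_{>0}$ as a member of $\mathcal L_{>0}$. If one of the remaining generators $\mathbb I_Ef$ has $Q_E\ne0$ for some $Q\in S$, then $Q(\mathbb I_Ef)>0$. Since $Q$ is non-negative on all generators, this gives $Q(0)>0$, which is absurd. Otherwise $0\in D_I\ltimes D_0$, contradicting Lemma 11. □

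*Proof of Theorem 5.* **(i) implies (ii).** Since $K_I\ltimes K_O\subseteq K_I\boxtimes K_O$, every set that is compatible with the latter model is compatible with the former. By Proposition 2(ii), it therefore suffices to show that $S:=\mathcal M(D)$ is $(K_I\boxtimes K_O)$-compatible for each $D\in\overline{\mathbf D}(K_I\ltimes K_O)$.

The elements of $S_E$ are non-negative on $D\rfloor E\in\overline{\mathbf D}(K_O)$, so they belong to $\widehat{\mathcal M}(K_O)$. By Lemma 13, $T:=\bigcup_ES_E$ is $K_O$-compatible. Take $D_O\in\overline{\mathbf D}(K_O)$ with $D_O\subseteq T^+$. Then $(\operatorname{marg}_ID)\ltimes D_O\subseteq S^+$, as required. We have not used strong Archimedeanity.

**(i) implies (iv).** Take $D$, $S$ and $T$ as above. By Proposition 2(iii), $\operatorname{str}(T)\in\overline{\mathbf D}(K_O)$. The $\mathcal X$-marginal of each $Q\in S$ belongs to $\mathcal M(K_I)$, so positivity gives $Q_E\neq0$ for every $E$.

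For $f\in\operatorname{str}(T)\setminus\mathcal L_{>0}$, it follows that $Q(\mathbb I_Ef)>0$ for all $Q\in S$. By (2), $\mathbb I_Ef\in D$. This also holds for $f\in\mathcal L_{>0}$. Hence $\operatorname{str}(T)\subseteq\bigcap_ED\rfloor E$, and $D\in\overline{\mathbf D}(K_I\boxtimes K_O)$ by Theorem 3(iv). So the two models have the same representing family.

Clearly (ii) implies (iii), and (iv) implies (v).

**Each of (iii) and (v) implies (i).** We first establish the following property, for non-zero $u_1,\dots,u_m,v_1,\dots,v_m\in\mathcal V(\mathcal Y)$:

$(\ast)$ If each of the sets $\{u_i\}_i$, $\{v_i\}_i$ and $\{u_i+v_i\}_i$ is $K_O$-compatible, then so is $\{u_i\}_i\cup\{v_i\}_i$.

Fix distinct $x_1,x_2\in\mathcal X$, and let $S$ consist of the functionals
$$Q^i(h):=u_i(h(x_1,\cdot))+v_i(h(x_2,\cdot)),\qquad i=1,\dots,m.$$
Each $S_E$ is either $\{0\}$ or one of the three given sets. Let $S'$ be the set of $\mathcal X$-marginals of $S$.

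Under (iii), take $K_I=K_{\mathrm v}$. Under (v), take $\mathcal X=\{x_1,x_2\}$ and $K_I=K_{\operatorname{str}(S')}$. This model is positive, because $\mathbb I_{\{x_j\}}-\delta\in\operatorname{str}(S')$ for $j=1,2$ and small $\delta>0$. In both cases $S'$ is $K_I$-compatible.

By Lemma 14(ii), $S$ is compatible with $K_I\ltimes K_O$. By the assumption and Proposition 2(ii), it is compatible with $K_I\boxtimes K_O$. Lemma 14(i) now gives $(\ast)$.

For G$_1$, we show by induction on $k$ that $\{p_1,\dots,p_k\}$ is compatible whenever its convex hull lies in $\mathcal M(K_O)$. This suffices by Proposition 2(i). The case $k=1$ holds by definition. For $k\ge2$, apply $(\ast)$ to the lists
$$(u_i)=(p_1,p_3,\dots,p_k),\qquad (v_i)=(p_2,p_3,\dots,p_k).$$
After normalisation, each of the three sets in $(\ast)$ consists of at most $k-1$ points of the convex hull, and is compatible by induction.

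For G$_2$, write the three points as $p$, $q$ and $\lambda p+(1-\lambda)q$ with $0<\lambda<1$. Apply $(\ast)$ with $m=1$, $u_1=\lambda p$ and $v_1=(1-\lambda)q$. Then $\{p,q\}$ is compatible, so its convex hull lies in $\mathcal M(K_O)$.

For G$_3$, take $u_i=w_{i1}$ and $v_i=w_{i2}$ for $i=1,2$. The choices $b=(1,0)$, $(0,1)$ and $(1,1)$ show that each of the three sets in $(\ast)$ generates a convex cone inside $\widehat{\mathcal M}(K_O)$. By G$_1$, each is compatible. So the four $w_{ij}$ form a compatible set, and their non-negative combinations belong to $\widehat{\mathcal M}(K_O)$. □

*Proof of Proposition 6.* For binary $K_O$, the two models are equal by Theorem 4.

Conversely, assume that they have the same prices. Consider the sets $\operatorname{posi}(\mathcal L_{>0}\cup F)$, where $F$ selects one gamble from each assessed set. Let $D^1,\dots,D^k$ be the coherent ones, numbered so that $D^1$ is minimal among them for inclusion. By (1), $\overline{\mathbf D}(K_O)$ consists of their coherent supersets.

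Each $D^j\cup\{0\}$ is a finitely generated cone, so it is closed and equals $\mathcal M(D^j)^+$. By Lemma 10, some mass function $p$ is strictly positive on the finitely many generators of $D^1$.

Fix $j$ and distinct $x_1,x_2\in\mathcal X$. Put $D_E:=D^1$ if $x_1\in E$, and $D_E:=D^j$ otherwise. By Lemma 11 with $P=\delta_{x_1}$, the set $D:=\mathcal L_{>0}\ltimes D_\bullet$ belongs to $\overline{\mathbf D}(K_{\mathrm v}\ltimes K_O)$.

The functional $h\mapsto u(h(x_1,\cdot))+v(h(x_2,\cdot))$ is non-negative on $D$ whenever $u$ and $u+v$ are non-negative on $D^1$ and $v$ is non-negative on $D^j$. This applies to $(u,v)=(q,0)$ for $q\in\mathcal M(D^1)$. It also applies to $(u,v)=(p,\varepsilon q)$ for $q\in\mathcal M(D^j)$ and small $\varepsilon>0$.

By Proposition 2(ii) and Lemma 14(i), $\mathcal M(D^1)\cup\mathcal M(D^j)$ is therefore $K_O$-compatible. So it lies in some $\mathcal M(D^l)$, whence $D^l\subseteq D^1\cap D^j$. Minimality gives $D^1=D^l\subseteq D^j$. As $j$ was arbitrary, $K_O=K_{D^1}$. □

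*Proof of Corollary 7.* For finite $\mathcal X$ we have, as in [6],
$$\mathcal L_{>0}\ltimes D_O=\{h\ne0:h(x,\cdot)\in D_O\cup\{0\}\text{ for all }x\}.$$
Indeed, the right-hand side contains the generators and is closed under positive combinations, and each of its elements is the sum of its non-zero terms $\mathbb I_{\{x\}}h(x,\cdot)$. The corresponding lower prevision is $h\mapsto\min_x\underline P_{D_O}(h(x,\cdot))$. So by (6), for every coherent $K_O$,
$$\begin{aligned}\pi_{K_{\mathrm v}\boxtimes K_O}(A)&=\inf_{D_O\in\overline{\mathbf D}(K_O)}\ \max_{h\in A}\ \min_{x\in\mathcal X}\underline P_{D_O}(h(x,\cdot))\\&=\min_{(x_h)\in\mathcal X^A}\ \inf_{D_O\in\overline{\mathbf D}(K_O)}\ \max_{h\in A}\underline P_{D_O}(h(x_h,\cdot)).\end{aligned}$$
This is the right-hand side of (4). Both claims now follow from Theorem 5. □

*Proof of Proposition 8.* Assume (ii). Take $K$ as in (i) and $D\in\overline{\mathbf D}(K)$, so that every $D\rfloor E$ belongs to $\overline{\mathbf D}(K_O)$. The $\mathcal Y$-marginals of $\mathcal M(D)$ form a convex subset of $\mathcal M(K_O)$, which must be a single point $p$.

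For $Q\in\mathcal M(D)$, the functionals $Q_E$, $Q_{E^c}$ and their sum $p$ belong to $\widehat{\mathcal M}(K_O)$. By (ii), $Q_E$ and $Q_{E^c}$ are linearly dependent, so $Q_E=Q(E)p$. Choose $j$ to maximise $p(f_j)$. Then
$$Q\Big(f_j-\sum_k\mathbb I_{E_k}f_k+\varepsilon\Big)\ge\varepsilon\quad\text{for all }Q\in\mathcal M(D).$$
By (2), this gamble belongs to $D$. As $D$ was arbitrary, $K$ satisfies S-irrelevance.

Conversely, suppose that $p\neq q$ and $\lambda p+(1-\lambda)q$ belong to $\mathcal M(K_O)$, with $0<\lambda<1$. Fix distinct $x_1,x_2\in\mathcal X$, and put
$$Q(h):=\lambda\,p(h(x_1,\cdot))+(1-\lambda)\,q(h(x_2,\cdot)).$$
By Lemma 14(ii), $\{Q\}$ is compatible with $K_{\mathrm v}\ltimes K_O$. Choose $f$ with $p(f)>0>q(f)$, and take $E_1=\{x_1\}$, $E_2=\mathcal X\setminus E_1$, $f_1=f$ and $f_2=0$.

The gamble set required by S-irrelevance is $\{\mathbb I_{E_2}f+\varepsilon,\,-\mathbb I_{E_1}f+\varepsilon\}$. For small $\varepsilon$, both of its elements have negative $Q$-expectation. By Proposition 2(i), it does not belong to $K_{\mathrm v}\ltimes K_O$. So (i) fails. □

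*Proof of Theorem 9.* We begin with the Bayesian network argument of [2]. Write a given $h\in D^\sigma$ as a positive combination of finitely many generators. By Lemma 10, choose strictly positive mass functions $p_{s|z}$ that give positive expectation to the occurring members of $D_{s|z}$. The Bayesian network $Q$ with these local mass functions is strictly positive, and its local Markov property gives
$$Q(\mathbb I_{\{z\}\times E}f)=Q(\{z\}\times E)\,p_{s|z}(f)\quad\text{for }f\in\mathcal L(\mathcal X_s).$$
Hence $Q(h)>0$, so $D^\sigma$ is coherent. If $h=\mathbb I_{\{z\}\times E}g$ with $g\in\mathcal L(\mathcal X_s)\setminus D_{s|z}$, then we could also require $p_{s|z}(g)<0$, a contradiction.

It follows that $K':=\bigcap_\sigma K_{D^\sigma}$ is coherent and satisfies (5). The natural extension of the stated assessment lies between that assessment and $K'$, so it also satisfies (5). It is included in every coherent model that does.

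Now suppose that the local models are rigid, and take $D\in\overline{\mathbf D}(K^{\mathrm{net}})$. For fixed $(s,z)$, consider the functionals $h\mapsto Q(\mathbb I_{\{z\}}h)$ on $\mathcal L(\mathcal X_{\mathrm{nd}(s)}\times\mathcal X_s)$, with $Q\in\mathcal M(D)$. They form a convex set. It satisfies the hypothesis of Lemma 13, because
$$\{f\in\mathcal L(\mathcal X_s):\mathbb I_{\{z\}\times E}f\in D\}\in\overline{\mathbf D}(K_{s|z})$$
for every non-empty $E\subseteq\mathcal X_{\mathrm{nd}(s)}$. So the set $T_{s|z}$ of all functionals $f\mapsto Q(\mathbb I_{\{z\}\times E}f)$ is $K_{s|z}$-compatible.

Select $D_{s|z}\in\overline{\mathbf D}(K_{s|z})$ with $D_{s|z}\subseteq T_{s|z}^+$. Then $D^\sigma\subseteq\mathcal M(D)^+$, so $\mathcal M(D)$ is $K'$-compatible. Together with $K^{\mathrm{net}}\subseteq K'$ and Proposition 2(ii), this gives $K^{\mathrm{net}}\approx K'$.

Finally, suppose that the local models are also strongly Archimedean and positive. We show by induction on $s$ that every $Q\in\mathcal M(D)$ gives positive probability to every value of $(X_1,\dots,X_s)$. Fixing the values of $X_1,\dots,X_{s-1}$ defines an event of the form $\{z\}\times E$ for node $s$. It has positive probability by induction. The conditional distribution of $X_s$ given this event belongs to $\mathcal M(K_{s|z})$, and is therefore strictly positive.

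By Proposition 2(iii), we may select $D_{s|z}:=\operatorname{str}(T_{s|z})$. Every generator of $D^\sigma$ then has positive expectation under every $Q\in\mathcal M(D)$. By (2), $D^\sigma\subseteq D$. Hence $K'\subseteq K_D$ for every $D\in\overline{\mathbf D}(K^{\mathrm{net}})$, and so $K'=K^{\mathrm{net}}$. □

## References

[1] J. De Bock. Independent natural extension for infinite spaces. *International Journal of Approximate Reasoning*, 104:84–107, 2019.

[2] J. De Bock and G. de Cooman. Credal networks under epistemic irrelevance: the sets of desirable gambles approach. *International Journal of Approximate Reasoning*, 56:178–207, 2015.

[3] J. De Bock and G. de Cooman. A desirability-based axiomatisation for coherent choice functions. In *Proceedings of SMPS 2018*, pages 46–53, 2018. arXiv:1806.01044.

[4] J. De Bock and G. de Cooman. Interpreting, axiomatising and representing coherent choice functions in terms of desirability. In *Proceedings of ISIPTA 2019*, 2019. arXiv:1903.00336.

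[5] J. De Bock and G. de Cooman. On a notion of independence proposed by Teddy Seidenfeld. arXiv:2102.10342, 2021.

[6] G. de Cooman and E. Miranda. Irrelevant and independent natural extension for sets of desirable gambles. *Journal of Artificial Intelligence Research*, 45:601–640, 2012.

[7] E. Miranda and A. Van Camp. A study of Jeffrey's rule with imprecise probability models. *Proceedings of Machine Learning Research*, 215:344–355, 2023.

[8] T. Seidenfeld, M. J. Schervish and J. B. Kadane. Coherent choice functions under uncertainty. *Synthese*, 172:157–176, 2010.

[9] A. Van Camp. What is a good notion of independence for choice functions? SIPTA Seminar, 20 March 2026.

[10] A. Van Camp, K. Blackwell and J. Konek. Independent natural extension for choice functions. *International Journal of Approximate Reasoning*, 152:390–413, 2023.

[11] A. Van Camp and E. Miranda. Modelling epistemic irrelevance with choice functions. *International Journal of Approximate Reasoning*, 125:49–72, 2020.

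[12] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
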